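\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}

\title{Limits of Closed Forms: The Reserve Value of Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value held by a constant function market maker after arbitrage has a simple formula for Uniswap and Balancer. For Curve, Angeris and Chitra gave a lower bound and conjectured that no closed form exists. We settle the conjecture for every number of coins $n$ and every choice of parameters. A formula built from radicals, exponentials, logarithms, and integrals exists in exactly two cases: pools of at most four coins whose trading function has level zero, and, up to scale, one further two-coin pool. At every positive level, the value is an algebraic function of degree $n(n+1)$ with full symmetric Galois group, and it has no closed form even when only one coin leaves its peg. In that one-coin scenario, if $n\ge4$ and the parameters are rational, only finitely many rational prices give a value expressible by radicals. Finally, for a fixed pool with no closed form and a fixed box of prices, accuracy $\eps$ costs $\Theta(\log\log(1/\eps))$ in a model with arithmetic, comparisons, and root extraction.
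\end{abstract}

\section{Introduction}
A constant function market maker (CFMM) holds reserves of several coins and accepts any trade that does not lower a given function of those reserves. When outside prices move, arbitrageurs trade until the reserves are worth as little as this rule permits. The resulting \emph{reserve value} is what the liquidity providers own. It is needed to hedge a position in the pool, to measure its losses, or to price its shares as collateral.

\paragraph{The reserve value problem.}
Angeris and Chitra~\cite[\S2.5]{AC} used duality to reduce the reserve value to a convex problem in one variable. For constant product and constant mean markets, this problem can be solved explicitly. For Curve~\cite{Egorov}, whose reachable set is
\begin{equation}\label{eq:set}
S=\Big\{R\in\reals^n_{++}\;\Big|\;\psi(R)\ge k\Big\},\qquad
\psi(R)=\alpha\sum_{i=1}^nR_i-\beta\prod_{i=1}^nR_i^{-1},
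\end{equation}
they obtained the bound $(k/\alpha)\min_ic_i$ at prices $c$, and conjectured that the exact value has no closed form in general. We ask how far this bound can be improved by explicit formulas.

\paragraph{Value functions.}
Later work showed that the value function and the trading function determine each other~\cite{AEC,Geometry}, so either could serve as the definition of a market. The same correspondence has been used to study impermanent loss~\cite{TPL} and mixtures of constant sum and constant product markets~\cite{PT}. To our knowledge, none of this work decides the conjecture, even for two coins.

\paragraph{Impossibility results.}
Galois theory has been used to rule out formulas in optimization at least since Bajaj~\cite{Bajaj}. Results on generic polynomial programs~\cite{NR} do not decide the present case, since Curve has just one parameter up to scale, and we want an answer for each of its values. We follow Harris~\cite{Harris} in computing a Galois group by monodromy and finding a transposition at a simple branch point. The step from an unsolvable group to the absence of closed forms is classical~\cite{Khovanskii}. So is the use of genus bounds and Faltings' theorem to control rational specializations; see~\cite{Muller,HW}. Lower bounds of order $\log\log(1/\eps)$ for finding polynomial zeros with arithmetic and comparisons go back to Renegar~\cite{Renegar}. Our bound also allows radicals, which evaluate the Uniswap reserve value exactly.

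\paragraph{Summary.}
In~\S\ref{sec:group} we determine exactly which Curve pools have a closed-form value, and compute the Galois group in all other cases (Theorem~1). The main idea is to follow the solutions of the dual equation as two prices collide. In~\S\ref{sec:rational} we show that, for rational pools with $k>0$ and $n\ge4$, radicals fail at all but finitely many rational prices of a single depegged coin (Theorem~2). In~\S\ref{sec:approx} we show that, for a fixed pool without a closed form and a fixed box of prices, Newton's method on the dual has optimal order of cost among programs using arithmetic, comparisons, and roots (Theorem~3).

\section{The reserve value of Curve}
Throughout, $n\ge2$, $\alpha,\beta>0$, and $k\in\reals$ are fixed, and $d=n+1$. There are no fees until~\S\ref{sec:fees}.

\paragraph{Normalization.}
Substituting $R=(\beta/\alpha)^{1/d}x$ in~\eqref{eq:set} shows that the reserve value $p^\star(c)=\min_{R\in S}c^TR$ equals $(\beta/\alpha)^{1/d}V(c)$, where
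\[
V(c)=\min\Big\{c^Tx\;\Big|\;x>0,\ \sum_ix_i-\prod_ix_i^{-1}\ge\kappa\Big\},
\qquad \kappa=\frac{k}{(\alpha^n\beta)^{1/d}}.
\]
A pool with amplification $A$ and size $D$ in the notation of~\cite{Egorov} has $\alpha=An^n$, $\beta=D^{n+1}/n^n$, and $k=(An^n-1)D$. In particular, $\kappa>0$ whenever $A\ge1$.

\paragraph{Pegged coins.}
Often most coins in a pool share a price. We therefore fix $m$ with $2\le m\le n$, restrict to prices $(c_1,\dots,c_{m-1},c_m,\dots,c_m)$, and regard $V$ as a function of $c=(c_1,\dots,c_m)$. The case $m=n$ is the unrestricted problem, and $m=2$ describes one coin leaving its peg. Set
\[
c_0=0,\qquad n_0=\dots=n_{m-1}=1,\qquad n_m=n-m+1.
\]
We call $c_0,\dots,c_m$ the \emph{nodes} and $n_0,\dots,n_m$ their \emph{weights}. The weights sum to $d$.

\paragraph{Closed forms.}
We say $V$ has a \emph{closed form} if, on a connected complex neighborhood of some positive price vector, it lies in a finite tower of fields of meromorphic functions
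\[
\C(c)=F_0\subseteq F_1\subseteq\dots\subseteq F_l,\qquad F_{j+1}=F_j(\theta_j),
\]
where either all partial derivatives of $\theta_j$, or all its logarithmic partial derivatives, lie in $F_j$. This allows arbitrary constants, radicals, real powers, exponentials, logarithms, trigonometric functions and their inverses, and indefinite integrals.

\subsection{The dual equation}\label{sec:dual}
We first recover the dual problem of~\cite{AC}. For $0<\lambda<\min_{j\ge1}c_j$, let
\[
w=\Big(\lambda\prod_{j=1}^m(c_j-\lambda)^{n_j}\Big)^{1/d},\qquad g(\lambda)=\kappa\lambda+dw.
\]
Any feasible $x$ has value at least $\kappa\lambda+\sum_{i=1}^n(c_i-\lambda)x_i+\lambda\prod_ix_i^{-1}$, which is at least $g(\lambda)$ by the AM--GM inequality. The bound in~\cite{AC} is the limit of $g$ at the right endpoint.

Write $\xi_j=1/(\lambda-c_j)$ for $0\le j\le m$, and
\[
\ell=\sum_jn_j\xi_j,\qquad J=d\sum_jn_j\xi_j^2-\ell^2=\sum_{i<j}n_in_j(\xi_i-\xi_j)^2.
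\]
Then $g'=\kappa+w\ell$ and $g''=-wJ/d<0$. Since $g'$ runs from $+\infty$ to $-\infty$, it has a unique zero $\lambda^\star$, which is analytic in $c$. At this zero, hold $x_j=w/(c_j-\lambda^\star)$ of each coin with price $c_j$. Then $u=\prod_jx_j^{-n_j}$ equals $w/\lambda^\star$, and $g'=0$ says that $\sum_jn_jx_j-u=\kappa$. Both inequalities above are tight, so $V=g(\lambda^\star)$. Moreover,
\begin{equation}\label{eq:recover}
\frac{\partial V}{\partial c_j}=n_jx_j,\qquad \lambda^\star=\frac{c_1x_1}{x_1+u}.
\end{equation}
The derivatives of an algebraic function lie in the field it generates, so $\lambda^\star\in\C(c,V)$. If $\kappa\ne0$, then $w=-\kappa/\ell$ at $\lambda^\star$, and so $\C(c,V)=\C(c,\lambda^\star)$.

\paragraph{The polynomial.}
Define the polynomials
\[
U=\ell\prod_{j=0}^m(\lambda-c_j),\qquad W=\prod_{j=0}^m(\lambda-c_j)^{d-n_j},\qquad
E=\begin{cases}U^d+\kappa^dW&\kappa\ne0\\U&\kappa=0.\end{cases}
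\]
Raising $w\ell=-\kappa$ to the power $d$ shows that $E(\lambda^\star)=0$. When the nodes are distinct, none is a root of $E$, and for $\kappa\ne0$ the equation $E=0$ reads
\begin{equation}\label{eq:xi}
\ell^d+\kappa^d\prod_{j=0}^m\xi_j^{n_j}=0.
\end{equation}

\paragraph{Degree.}
The degree of $E$ in $\lambda$ is
\begin{equation}\label{eq:N}
N=\begin{cases}m&\kappa=0\\ md-2&\kappa=-d\text{ and }n\text{ is even}\\ md&\text{otherwise.}\end{cases}
\end{equation}
Indeed, $U$ has degree $m$ and leading coefficient $d$, while $W$ is monic of degree $md$. This leaves only the case $d^d+\kappa^d=0$. There, let $\mu$ and $\nu$ be the mean and variance of the nodes under the probabilities $n_j/d$. At infinity,
\[
Q=\prod_j(\lambda-c_j)^{n_j/d}=\lambda-\mu-\frac{\nu}{2\lambda}+O(\lambda^{-2}).
\]
Since $U^d/W=d^d(Q')^d$, the leading term of $E$ is $\frac12d^{d+1}\nu\lambda^{md-2}$. Note that $\nu>0$ for real nodes that are not all equal.

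\paragraph{Irreducibility.}
The polynomial $E$ is irreducible over $\C(c)$. For $\kappa\ne0$, write the left side of~\eqref{eq:xi} in the coordinates $\ell,\xi_0,\dots,\xi_{m-1}$:
\[
\ell^d+\kappa^d\xi_0\cdots\xi_{m-1}\Big(\frac{\ell-\xi_0-\dots-\xi_{m-1}}{n_m}\Big)^{n_m}.
\]
This is monic in $\ell$ and, since $m\ge2$, Eisenstein at $\xi_0$. So $E$ is irreducible up to factors $\lambda-c_j$, and no such factor divides it. For $\kappa=0$, apply the same reasoning to the linear form $\ell$.

\paragraph{Multiple roots.}
Suppose $\kappa\ne0$ and the nodes are distinct complex numbers. The logarithmic derivative of $U^d/W$ in $\lambda$ is $-J/\ell$. Hence the multiplicity of a root of $E$ is one more than the order of vanishing of $J$ there.

The hypersurface $E=0$ is smooth at every such root, because a singular point of~\eqref{eq:xi} would have $\xi_j=\ell/d$ for all $j$. At a double root, then, some derivative of $E$ in $c$ is nonzero, and a small loop in that direction exchanges the two nearby roots.

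\paragraph{Colliding nodes.}
Let $\kappa\ne0$, and consider a point where $c_i=c_j$ and no other nodes coincide. At that point,
\begin{equation}\label{eq:merge}
E=(\lambda-c_j)^d\,\tilde E,\qquad \tilde E(c_j)\ne0,
\end{equation}
where $\tilde E$ is defined like $E$ after merging the two nodes and adding their weights. To follow the $d$ colliding roots, put $\delta=c_i-c_j$ and $\lambda=c_j+\delta z$. Then $U=\delta\hat U$ and $W=\delta^{2d-n_i-n_j}\hat W$, with $\hat U,\hat W$ polynomial in $(z,c)$. At $\delta=0$, the polynomial $\hat U$ has a simple zero at $z_0=n_j/(n_i+n_j)$, and $\hat W(z_0)\ne0$. So $y=\hat U/(-\kappa^d\hat W)^{1/d}$ can replace $z$ as a local coordinate near $z_0$, and $E=0$ becomes
\begin{equation}\label{eq:collide}
y^d=\delta^{\,d-n_i-n_j}.
\end{equation}
In particular, the $d$ roots are distinct for small $\delta\ne0$. If $n_i+n_j=n$, they are permuted cyclically as $\delta$ circles zero, and their mutual distances are of order $|\delta|^{1+1/d}$.

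\subsection{The Galois group and closed forms}\label{sec:group}
Let $G$ be the Galois group of $E$ over $\C(c)$. Equivalently, $G$ consists of the permutations of the $N$ roots obtained by continuing them along loops in $c$~\cite{Harris}. It is transitive because $E$ is irreducible.

\paragraph{Theorem 1.}
\emph{Let $2\le m\le n$. The function $V$ has a closed form if and only if
\[
\kappa=0\text{ and }m\le4,\qquad\text{or}\qquad n=2\text{ and }\kappa=-3.
\]
In these cases radicals suffice. In all other cases $N\ge5$ and $G=\Sym(N)$, except that $G=\Alt(6)$ when $n=2$ and $\kappa^3=-27/2$. There is then no closed form even if the tower may also adjoin roots of arbitrary polynomials of degree less than $N$. Whenever $\kappa\ne0$, the degree of $V$ over $\C(c)$ is exactly $N$.}

\paragraph{Examples.}
For $k>0$, the value of a two-coin pool requires an equation of degree six, and that of a three-coin pool an equation of degree twelve. With one coin off its peg, the degree is $2n+2$. The solvable two-coin pool $\kappa=-3$ has amplification $A=1/16$. Its boundary is parametrized by $x=(t^2/(1+t),\,1/(t+t^2))$ for $t>0$, and the optimal $t$ solves the quartic $c_1t^3(t+2)=c_2(2t+1)$.

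\medskip
The degree claim follows from~\S\ref{sec:dual}. The two listed cases are exactly those with $N\le4$, where $\lambda^\star$ and $V=g(\lambda^\star)$ are expressible by radicals. For the rest of the proof, assume $N\ge5$. We use two classical theorems of Jordan~\cite[\S13]{Wielandt}: a primitive permutation group containing a transposition is symmetric, and one containing a 3-cycle contains the alternating group.

\subsubsection{One coin off its peg}\label{sec:one}
Let $m=2$, so that $\kappa\ne0$. Since $E$ is homogeneous in $(\lambda,c)$, setting $c=(1,q)$ does not change $G$. The nodes are $0,1,q$, with weights $1,1,n-1$.

At $q=0$ and at $q=1$, two nodes of total weight $n$ collide. The polynomial $\tilde E$ has simple roots, because $J$ cannot vanish when there are only two nodes. By~\eqref{eq:collide}, a small loop around either point acts as a $d$-cycle and fixes the other $N-d$ roots.

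\paragraph{Primitivity.}
Suppose $G$ preserves a partition into blocks of size $e$, where $1<e\le N/2\le d$. The support of any $d$-cycle preserving this partition is a union of blocks. Otherwise some block would contain both a fixed and a moved point, hence the whole support, and so more than $d$ points. Thus $e$ divides both $d$ and $N$. If $N=2d-2$, then $d$ is odd and this is impossible.

If $N=2d$, consider
\[
\Phi(q)=\prod(\lambda_a-\lambda_b),
\]
the product being over ordered pairs of distinct roots in a common block. This function is nonzero and invariant under $G$. The leading coefficient of $E$ is constant, so homogeneity gives $\lambda_a=O(1+|q|)$. Hence $\Phi$ is a polynomial of degree at most $2d(e-1)$. At each of $q=0$ and $q=1$, however, $d(e-1)$ of its factors vanish to order $1+1/d$. So $\Phi$ has at least $2(d+1)(e-1)$ zeros, a contradiction. Therefore $G$ is primitive.

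\paragraph{The other branch points.}
Let $q\ne0,1$, and put
\[
r=\sqrt{n^2-1},\qquad \zeta=\frac{1+\ii r}{n},\qquad v=\frac{2q-1}{r},\qquad
K=\frac{n-1}{2n}\Big(\frac{n\kappa}{r^2}\Big)^d.
\]
With $a=q(\lambda-1)$ and $b=(q-1)\lambda$, we have
\[
\frac{J}{(\xi_0\xi_1\xi_2)^2}=(a-b)^2+(n-1)(a^2+b^2)=n(a-\zeta b)(a-\bar\zeta b).
\]
The two factors have no common zero, so every multiple root of $E$ is double. The first factor vanishes at $\lambda=q/(q-\zeta(q-1))$, where
\begin{equation}\label{eq:ratio}
(\xi_0:\xi_1:\xi_2)=\big((\zeta-1)(q-1):(1-\bar\zeta)q:1\big).
\end{equation}
For the triple on the right, $\ell=(r^2/n)(1+\ii v)$ and $\prod_j\xi_j^{n_j}=-\frac{n-1}{2n}(r^2v^2-1)$. Substituting in~\eqref{eq:xi}, and doing the same with $\bar\zeta$, gives the two equations
\[
F_\pm(v)=(1\pm\ii v)^d-K(r^2v^2-1)=0.
\]
Neither holds at $q=0$ or $q=1$. Thus $E$ has one double root for each of $F_+$ and $F_-$ that vanishes, provided the corresponding $\lambda$ is finite.

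For $F_+$, this $\lambda$ is infinite only at $v=-\ii/(n-1)$. There the ratio~\eqref{eq:ratio} is $(1:1:1)$, so this $v$ is a root of $F_+$ only if $d^d+\kappa^d=0$. The conjugate statement holds for $F_-$. When $d^d+\kappa^d=0$, the leading coefficient of $E$ is a nonzero multiple of $1+(n-1)^2v^2$, which vanishes only at these same two points.

\paragraph{A transposition.}
A common root of $F_+$ and $F_-$ satisfies $|1+\ii v|=|1-\ii v|$, and so is real. If $n\ge3$, the $d$ roots of $F_+$ sum to $d\ii$, so one has imaginary part at least $1>1/(n-1)$. If $n=2$, then $N=6$ and the roots sum to $3\ii(1+K)$, so one is nonreal unless $K=-1$. In either case we obtain the following:
\begin{itemize}
\item[$(\ast)$] At some complex $c$ with distinct nodes, $E$ has degree $N$, one double root, and $N-2$ simple roots.
\end{itemize}
So $G$ contains a transposition, and $G=\Sym(N)$.

The remaining case is $n=2$ and $K=-1$, that is, $\kappa^3=-27/2$. Here $F_+=-F_-$. Loops around the finite branch points generate $G$, and each acts as a 3-cycle or a product of two disjoint transpositions. These permutations are even, so Jordan's theorem gives $G=\Alt(6)$.

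\subsubsection{Several coins off their pegs}
We induct on $m\ge3$, with $n$ and $\kappa\ne0$ fixed, and use subscripts to show the dependence on $m$. The hypothesis is that $G_{m-1}$ is symmetric and that $(\ast)$ holds for $E_{m-1}$. On the hyperplane $c_m=c_{m-1}$, equation~\eqref{eq:merge} reads $E_m=(\lambda-c_m)^dE_{m-1}$.

\paragraph{Primitivity.}
Take loops generating $G_{m-1}$ along which the nodes are distinct and $E_{m-1}$ has $N_{m-1}$ simple roots. Translate them slightly off the hyperplane. The set $\Omega$ of roots of $E_m$ close to those of $E_{m-1}$ is permuted in the same way as before. So the stabilizer of $\Omega$ in $G_m$ induces every permutation of $\Omega$.

In any block system, the points of $\Omega$ must therefore lie all in one block or all in different blocks. But $|\Omega|=N_m-d>N_m/2$. The first alternative forces a single block and the second forces blocks of size one, so $G_m$ is primitive.

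\paragraph{A transposition.}
Take the point of the hyperplane given by $(\ast)$ for $E_{m-1}$. Nearby, the two roots of $E_m$ close to the double root are the roots of a monic quadratic with holomorphic coefficients. Its discriminant vanishes at the point, but not identically on the hyperplane, since $E_{m-1}$ is irreducible. Its zero set is a hypersurface, and thus contains arbitrarily close points off the hyperplane. At such points the $d$ colliding roots are distinct by~\eqref{eq:collide}, and the simple roots stay simple. This proves $(\ast)$ for $E_m$, and so $G_m=\Sym(N_m)$.

\paragraph{Level zero.}
If $\kappa=0$, then $E_m=(\lambda-c_m)E_{m-1}$ on the hyperplane. The same translated loops show that a point stabilizer in $G_m$ contains $G_{m-1}$. Transitivity gives $G_2=\Sym(2)$, and then $G_m=\Sym(m)$ by induction.

\subsubsection{From the group to closed forms}
We include the classical argument. We claim that the Galois group of $E$ contains $\Alt(N)$ over every field $F_j$ in a tower. Adjoining a transcendental element does not change the group, so let $\theta_j$ be algebraic, of degree $e$ over $F_j$.

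If its derivatives lie in $F_j$, then $\theta_j-\mathrm{Tr}(\theta_j)/e$ is constant, so $\theta_j\in F_j$. If its logarithmic derivatives lie in $F_j$, then $\theta_j^e/\mathrm{Nm}(\theta_j)$ is constant, so the extension is cyclic. If $e<N$, its Galois closure has degree at most $(N-1)!$. In each case, passing to the Galois closure replaces the group of $E$ by a normal subgroup whose quotient is cyclic or has order at most $(N-1)!$. This subgroup still contains $\Alt(N)$, which is simple, nonabelian, and of order greater than $(N-1)!$.

Hence $E$ has no root in $F_l$. But $F_l$ is closed under differentiation, so $V\in F_l$ would give $\lambda^\star\in F_l$ by~\eqref{eq:recover}. This completes the proof of Theorem~1.

\subsection{Rational prices}\label{sec:rational}
Prices supplied to a contract are rational, and Theorem~1 leaves room for a different radical expression at each one. With four or more coins, this almost never happens.

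\paragraph{Theorem 2.}
\emph{Let $n\ge4$, and let $\alpha,\beta,k$ be positive rationals. There are only finitely many rational $q>0$ for which the number $p^\star(1,q,\dots,q)$ is expressible by radicals over $\Q$.}

\paragraph{Reduction to a genus bound.}
Here $m=2$, $N=2d$, and $E\in\Q[\lambda,q]$. By Theorem~1, the splitting field of $E$ over $\Q(q)$ defines a geometrically irreducible curve $Y$ over $\Q$ with an action of $\Sym(N)$. Outside a finite set of rational $q$, if the specialized polynomial has Galois group $H$, then $Y/H$ has a rational point above $q$~\cite[\S3.3]{Serre}.

We show below that $Y/H$ has genus at least two whenever $H\not\supseteq\Alt(N)$. Such a curve has finitely many rational points by Faltings' theorem~\cite{Faltings}. So, for all but finitely many rational $q$, the specialized group contains $\Alt(N)$, and $\lambda^\star$ is not expressible by radicals. The function $V$ lies in $\Q(\kappa)(q,\lambda^\star)$ and has degree $N$, so $\lambda^\star$ is a polynomial in $V$ with coefficients in $\Q(\kappa)(q)$. Since $\kappa$ and $(\beta/\alpha)^{1/d}$ are radicals, the theorem follows.

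\paragraph{Counting branch points.}
Comparing logarithmic derivatives of the two terms of $F_+$ shows that a multiple root must satisfy $((n-1)v+\ii)^2=0$. This value is not a root, as $\kappa>0$. So $F_+$ and $F_-$ each have $d$ distinct roots.

A real root makes $(1+\ii v)^d$ real, so it is $v=\tan(j\pi/d)$ for an integer $|j|<d/2$, and $(1+\ii v)^d$ has sign $(-1)^j$. Since $K>0$, we have $j\ne0$. Then $r|v|>r\pi/d>1$, so $j$ is even. There are at most $(d-1)/2$ such $j$. As $d\ge5$, each of $F_\pm$ has at least three nonreal roots. This gives at least six branch points whose monodromy is a transposition, in addition to the two $d$-cycles.

By homogeneity, $q=\infty$ is a collision of two nodes of weight one. By~\eqref{eq:collide}, its monodromy has $\gcd(2,d)$ cycles on $d$ of the roots and fixes the rest. The Riemann--Hurwitz formula now shows that the genus $g_0$ of the curve $E=0$ satisfies
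\[
2g_0-2=-4d+2(d-1)+2d+(d-\gcd(2,d))=d-2-\gcd(2,d)\ge2.
\]

\paragraph{The genus bound.}
Let $H\not\supseteq\Alt(N)$ have index $M$. In the Riemann--Hurwitz formula for $Y/H$, a branch point with monodromy $\sigma$ contributes at least $M(1-\phi)/2$, where $\phi$ is the fraction of conjugates of $\sigma$ lying in $H$. The genus is at least two once the contributions total more than $2M$.

If $H$ is primitive, it contains no transposition, so the six transpositions contribute $3M$.

If $H$ is transitive with blocks of size $1<e\le d$, a random transposition preserves the partition with probability $(e-1)/(2d-1)<1/2$. A random $d$-cycle preserves it only if its support is a union of blocks. Given one point of the support, a specified other point of its block must then be in the support, which has probability $(d-1)/(2d-1)<1/2$. So eight branch points contribute more than $M/4$ each.

If $H$ is intransitive, it fixes a nonzero vector in the standard $(N-1)$-dimensional representation. By Frobenius reciprocity, the permutation representation on its cosets contains the one on the $N$ roots. Hence $\dim H^1(Y,\C)^H\ge\dim H^1(Y,\C)^{\Sym(N-1)}=2g_0$, so $Y/H$ has genus at least $g_0\ge2$. This proves Theorem~2.

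\subsection{Approximate formulas and lower bounds}\label{sec:approx}
Neither theorem excludes a short formula whose constants can be tuned to make its error negligible. We now bound the accuracy of such formulas.

\paragraph{Programs.}
A \emph{program} is a finite tree of instructions acting on the prices and on arbitrary real constants. An arithmetic operation costs $1$, and so does a comparison, which branches. A \emph{root instruction} returns a specified real root (the $j$th smallest, say) of a monic polynomial of degree $e\ge2$ with previously computed coefficients. The polynomial must either have the form $y^e-a$ or have degree $e<N$, and the instruction costs $\log_2e$. The cost of a program is the largest total cost along a path.

\paragraph{Theorem 3.}
\emph{Fix a pool and $m$ with $N\ge5$, and a compact box $\mathcal B\subset\reals^m_{++}$ with nonempty interior. There is a constant $C$ such that every program of cost $s$ defined on $\mathcal B$ differs from $V$, somewhere on $\mathcal B$, by more than
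\[
\exp\big(-C(s+1)4^s\big).
\]
So accuracy $\eps$ requires cost at least $(\frac12-o(1))\log_2\log(1/\eps)$ as $\eps\to0$. Conversely, a program of cost $O(\log\log(1/\eps))$ returns a number in $[V-\eps,V]$ everywhere on $\mathcal B$. The constants depend on the pool and the box.}

\paragraph{Upper bound.}
By compactness, there is $\eta>0$ such that, for all $c\in\mathcal B$ and $|\lambda-\lambda^\star|\le\eta$, the function $g$ is defined, $g''$ is bounded away from zero, and $g''$ and $g'''$ are bounded. A fixed number of bisection steps on $g'$ therefore reaches a region where Newton's method converges quadratically, uniformly in $c$. After $O(\log\log(1/\eps))$ Newton steps, each of cost $O(n)$, return $g(\lambda)$. This never exceeds $V$.

\paragraph{Lower bound.}
A \emph{section} of a group is a quotient of a subgroup. We use two lemmas, proved in the appendix. In both, $I$ is a real interval of positive length, and the Galois group of a polynomial $P(p,y)$ or of an algebraic function of $p$ is taken over $\C(p)$.

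\medskip\noindent
\textbf{Lemma A.} \emph{Let $f$ be algebraic and analytic on $I$. There is a constant $C$ with the following property. Let $P\in\C[p,y]$ be nonzero and squarefree, of total degree at most $L\ge2$. Suppose that, for all but finitely many $p\in I$, some root of $P(p,\cdot)$ is within $\exp(-CL^2\log L)$ of $f(p)$. Then the Galois group of $f$ is a section of that of $P$.}

\medskip\noindent
\textbf{Lemma B.} \emph{Let a program of cost $s$ be run on prices that are affine functions of $p\in I$. For all but finitely many $p$, its output is a root of $P(p,\cdot)$, where $P$ is a nonzero squarefree polynomial of total degree at most $2^{s+1}$ whose Galois group does not have $\Alt(N)$ as a section.}

\medskip
Since $\lambda^\star\in\C(c,V)$, Theorem~1 shows that $\Alt(N)$ is a section of the Galois group of $V$. By the Zariski--Lefschetz theorem~\cite[Ch.~4]{Dimca}, the fundamental group of the complement of a hypersurface in $\C^m$ is generated by loops in a generic line. So the restriction $f$ of $V$ to a generic line has the same Galois group as $V$. Real lines meeting the interior of $\mathcal B$ are Zariski dense, so we may choose one of these. Applying both lemmas to a segment of it in $\mathcal B$, with $L=2^{s+1}$, proves Theorem~3.

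\section{Extensions and future work}

\subsection{Trading fees}\label{sec:fees}
Fees do not remove the obstruction for a single arbitrage trade. Take $m=n$, reserves $R$ with $\psi(R)=k$, and a fee parameter $0<\gamma<1$. A trade with input $\Delta$ and output $\Lambda$ is feasible when $X=R+\gamma\Delta-\Lambda$ lies in $S$. The value left after the best trade is
\[
\min_{X\in S}\ \sum_ic_i\big(R_i+\max\{X_i-R_i,\ (X_i-R_i)/\gamma\}\big).
\]
Choose a boundary point $X^0$ of $S$ that differs from $R$ in every coordinate, and let $T=\{i\mid X_i^0>R_i\}$. Put $\tilde c_i=c_i/\gamma$ for $i\in T$, and $\tilde c_i=c_i$ otherwise. The objective is at least $\tilde c^TX-(\tilde c-c)^TR$, with equality near $X^0$. For $\tilde c$ near $\nabla\psi(X^0)$, the minimizer of $\tilde c^TX$ is near $X^0$. The value with fees is therefore
\[
p^\star(\tilde c)-(\tilde c-c)^TR
\]
on a nonempty open set of prices. On this set, the classification of closed forms and Theorem~3 both carry over. The value is bilinear in the prices and the final reserves, so whenever it has no closed form, neither does the optimal trade.

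\subsection{Other models}
Theorem~3 does not cover programs that evaluate real exponentials and logarithms at unit cost. Some restriction on the instructions is necessary: with $\sin$ and $\arcsin$, one fixed expression approximates any continuous function on a box by tuning its constants~\cite{Yarotsky}. We also leave open the optimal dependence of the cost on $n$. Theorem~2 gives no explicit bound on the exceptional prices, and its proof does not apply to two or three coins, where $g_0=1$.

\section{Conclusion}
The conjecture of Angeris and Chitra holds for every Curve pool with positive level, and fails only for the pools listed in Theorem~1. Where it holds, their lower bound cannot be replaced by an exact closed form. On a fixed box of prices it can be replaced by explicit lower bounds whose error is doubly exponentially small in their cost, and arithmetic, comparisons, and radicals cannot improve the order of that cost.

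\appendix
\section{Remaining proofs}

\subsection{Proof of Lemma A}
The idea is to find a distance from $f$ that no root of $P$ can cross along a generating family of loops. Constants in $O(\cdot)$ depend only on $f$ and $I$.

\paragraph{A family of grids.}
Let $\Sigma\subset\C$ be the finite set where the leading coefficient or the discriminant of the irreducible polynomial of $f$ vanishes. Fix a finite rectangular grid $\Gamma$ such that the points of $\Sigma$ lie in the interiors of distinct cells, and a vertical edge crosses the interior of $I$. For some $\tau_0>0$, the translates $\Gamma_\tau=\Gamma+(1+\ii)\tau$ with $0\le\tau\le\tau_0$ all have these properties. Loops in any one of them generate the monodromy of $f$. By compactness, there is $\eta>0$ such that distinct branches of $f$ differ by more than $2\eta$ on all of them.

\paragraph{Size of the coefficients.}
Let $X$ be the compact Riemann surface of $f$, with a fixed smooth conformal metric, and write
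\[
P(p,f+z)=\sum_{0\le j\le L}a_jz^j.
\]
Omit the $a_j$ that vanish identically. Each remaining $a_j$ is a polynomial of degree at most $L$ in $p$ and $f$, so it has $O(L)$ zeros and poles on $X$, with multiplicity. Together these project to $O(L^2)$ points of the $p$-sphere.

A given point of $\C$ is within $\delta$ of $\Gamma_\tau$ for a set of $\tau$ of measure $O(\delta)$. Taking $\delta$ to be a small constant times $L^{-2}$, we can choose $\tau$ so that $\Gamma_\tau$ stays $\delta$ away from all these points. We also make it avoid the excluded points of $I$ and the zeros of the leading coefficient and discriminant of $P$.

The Green function of $X$ satisfies $\mathcal G(x,x')=\log\mathrm{dist}(x,x')+O(1)$. The function $\log|a_j|-\sum_{x'}\mathrm{ord}_{x'}(a_j)\,\mathcal G(\cdot,x')$ is harmonic on $X$, and so equals a constant $h_j$. Since $p$ is a Lipschitz map to the sphere, points over $\Gamma_\tau$ are at distance at least a constant times $\delta$ from all zeros and poles. Hence, everywhere over $\Gamma_\tau$,
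\begin{equation}\label{eq:size}
\big|\log|a_j|-h_j\big|\le M,\qquad M=O(L\log L).
\end{equation}

\paragraph{A distance that no root crosses.}
The function $t\mapsto\max_j(h_j+jt)$ has at most $L$ breakpoints. Put $M'=2M+\log(2L)$ and $\eps=\exp(-CL^2\log L)$. For large enough $C$ we have $\log(\eta/\eps)>2LM'$. So some $t\in(\log\eps,\log\eta)$ is at least $M'$ from every breakpoint. The slopes are distinct integers, so at this $t$ one line exceeds all the others by at least $M'$.

Let $\rho=\exp t$. By~\eqref{eq:size}, when $|z|=\rho$, one term $a_jz^j$ is at least $2L$ times as large as each of the others, and the sum is nonzero. Thus, over $\Gamma_\tau$, no root of $P$ is at distance exactly $\rho$ from a branch of $f$.

\paragraph{Comparing the groups.}
Base all loops at a point of $\Gamma_\tau\cap I$. There, some root of $P$ is within $\eps<\rho$ of $f$. When both are continued along $\Gamma_\tau$, their distance stays below $\rho$. Since the monodromy of $f$ is transitive, every branch $f_i$ at the base point has a root $y_i$ of $P$ within $\rho$.

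Suppose a loop fixes every root of $P$. It carries $f_i$ to a branch within $\rho$ of $y_i$, hence within $2\rho<2\eta$ of $f_i$. So it fixes $f_i$. The monodromy group of $f$ is therefore a quotient of the group by which loops in $\Gamma_\tau$ permute the roots of $P$, as required.

\subsection{Proof of Lemma B}
Define a \emph{formal run} by executing the program in an algebraic closure of $\C(p)$, taking either branch at each comparison and any root at each root instruction. Runs that divide by zero are discarded. The set $Z$ of outputs is finite and closed under conjugation over $\C(p)$. Let $P$ be the product of the distinct irreducible polynomials in $\C[p,y]$ of its elements.

The actual intermediate values are semialgebraic in $p$. So, apart from finitely many points, $I$ splits into finitely many intervals on which the path is fixed and all values are analytic and algebraic. Each interval gives a formal run, so the actual output is a root of $P$.

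\paragraph{The group.}
Adjoin the values of all formal runs, one instruction at a time. Each stage is the splitting field, over the previous one, of finitely many binomials and polynomials of degree less than $N$. Its group embeds in a product of cyclic groups and copies of $\Sym(N-1)$. A simple section of a finite group is a section of any given normal subgroup or of the corresponding quotient. It follows that $\Alt(N)$ is not a section of the Galois group of $P$.

\paragraph{The degree.}
Given finitely many algebraic functions of $p$, take a compact Riemann surface on which they and $p$ are meromorphic. Define their \emph{height} as the degree of the least effective divisor bounding all their poles, divided by the degree of $p$. This does not depend on the surface.

The inputs and constants have height at most $1$. Appending a root of a monic polynomial does not raise the height, since at each point its pole order is at most the largest pole order of a coefficient. Appending a sum, difference, product, or quotient at most doubles it; for a quotient, use that a nonzero function has as many zeros as poles. So the output $z$ of a run with $a$ arithmetic operations has height $h(z)\le2^a$.

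An irreducible polynomial of degree $e$ in $y$ with root $z$ has degree $e\,h(z)$ in $p$. Therefore $\deg_yP=|Z|$ and $\deg_pP=\sum_{z\in Z}h(z)$, and both are at most $\sum_{\text{runs}}2^{a}$. This sum is at most $2^s$, by induction on the tree: an arithmetic operation doubles the weight of a run, a comparison has two outcomes, and a root instruction of cost $\log_2e$ has at most $e$. Hence $P$ has total degree at most $2^{s+1}$.

\end{document}
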